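# Monotone Reasoning and Rank Counting: A Short Proof of a Corrected Coverage Theorem for COLEP

Claude

*Autonomous unpublished manuscript*

## Abstract

COLEP (Kang, Gürel, Li and Li, 2024) corrects a classifier's probabilities with weighted implication rules and then builds conformal prediction sets. Its main theorem asserts coverage $1-\alpha$ under bounded adversarial perturbations. We show that this theorem is false as stated. With $N_c\ge2$ classes, the best general guarantee for the published set is $\max\{0,1-N_c\alpha\}$. We prove this guarantee and its sharpness. We also recover the full level $1-\alpha$, with no new assumption, by calibrating each class only on samples of that class. The end-to-end proof consists of one induction and one counting argument, and uses no outside result. The induction shows that the reasoning component is monotone in every input, so two evaluations certify it exactly over a box of input probabilities.

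## 1 Introduction

Conformal prediction turns a classifier into a set-valued predictor that contains the true label with a prescribed probability. The guarantee rests on exchangeability, which an adversary can destroy by perturbing the test input. Kang et al. (2024), cited below as KGLL, address this problem with COLEP, a pipeline that combines learned models with logical rules.

Their certification has two steps. Their Theorem 1 carries bounds on the learned probabilities through the reasoning component. Their Theorem 2, the main result, calibrates on the resulting worst-case scores and claims coverage $1-\alpha$ under attack. We ask: *What coverage does this pipeline have, and how little is needed to prove it?*

**We cannot prove KGLL's Theorem 2 as stated, because it is false.** It fails even without an attack and with models that output the true conditional probabilities. We prove the following instead.

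- **Reasoning (Theorem 1).** Each corrected probability is nondecreasing in every learned probability. This gives exact bounds for arbitrary implication rules. We also reprove KGLL's Theorem 1 in full.
- **Coverage (Theorem 2).** The published set has coverage at least $1-N_c\alpha$. Removing the other classes' samples from each calibration list gives $1-\alpha$, even conditionally on the label. One argument proves both statements.
- **Sharpness (Theorem 4).** For the published set, the factor $N_c$ cannot be reduced.

Theorem 3 supplies a replacement for KGLL's companion bound on sets calibrated without regard to attacks.

The simplification comes from applying monotonicity to the normalized probability itself. KGLL write this probability as a ratio, divide the variables into two types, determine the sign of a derivative for each type, and relax numerator and denominator separately. Our route needs no variable types and no relaxation. For the corrected set, it suffices to run the circuit on the lower bounds and count ranks.

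**Related work.** Gendler et al. (2022) introduced adversarially robust conformal prediction. The closest valid coverage results are Theorem 2 of Jeary et al. (2024) and Proposition 5.1 of Zargarbashi et al. (2024). Both calibrate a single threshold on certified true-label scores, and neither concerns a reasoning component. Our counting step is the standard conformal rank argument (Vovk et al., 2005), and our correction is label-conditional calibration (Vovk, 2012; Sadinle et al., 2019). Neither idea is new. It is also known that marginal calibration can undercover a rare class (see, e.g., Tursunbadalov and Tursunbadalov, 2026), which is the mechanism of our counterexample. Massena et al. (2025) identified a different error in earlier worst-case coverage bounds and resolved it with a holdout set.

On the reasoning side, Yang et al. (2022) certify general Markov logic networks using an inference oracle. A network of implications is a ferromagnetic Ising model, and monotonicity of such models in their external fields is classical (Fortuin et al., 1971; Holley, 1974). We prove the case we need directly, by conditioning on one variable and inducting, in the tradition of Harris (1960). We are not aware of an earlier application of this fact to COLEP, or of an earlier correction of its coverage theorem.

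## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. Samples $1,\dots,n$ form the calibration set, and sample $n+1$ is the test sample. Sample $i$ has features $X_i\in\mathbb R^d$, a label $Y_i\in[N_c]$, and a randomization variable $u_i\in[0,1]$. We assume that the triples $(X_i,Y_i,u_i)$, $i\in[n+1]$, are exchangeable. The usual choice is to draw the $u_i$ independently and uniformly. All models, rules and weights are fixed before calibration, and all functions are measurable.

The attacked input $\tilde X_{n+1}$ is any random point with $\|\tilde X_{n+1}-X_{n+1}\|_2\le\delta$. It may depend on all $n+1$ triples.

For $\alpha\in(0,1)$ and a list of $m\ge0$ numbers, $Q_{1-\alpha}$ denotes the $\lceil(1-\alpha)(m+1)\rceil$-th smallest entry. It equals $+\infty$ if this rank exceeds $m$.

## 3 The Learning-Reasoning Pipeline and Its Prediction Sets

### 3.1 Reasoning with Implication Rules

Let $V=[N_c+L]$ index the $N_c$ classes and $L$ auxiliary concepts. The learning component outputs a vector $\hat\pi(x)\in[0,1]^V$. As in KGLL's Theorem 1, we are given coordinatewise bounds in $[0,1]^V$:

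$$\underline\pi(x)\le\hat\pi(x+\epsilon)\le\overline\pi(x)\qquad\text{whenever }\|\epsilon\|_2\le\delta. \tag{1}$$

A probabilistic circuit encodes rules $v_h\Rightarrow v'_h$ between distinct variables, with weights $w_h>0$. For an input $p\in[0,1]^V$, it represents the following distribution on $\mu\in\{0,1\}^V$:

$$P_p(\mu)\propto F(\mu)\prod_{v\in V}p_v^{\mu_v}(1-p_v)^{1-\mu_v},\qquad F(\mu)=\exp\Big\{\sum_h w_h\,\mathbb I[\mu_{v_h}\le\mu_{v'_h}]\Big\}. \tag{2}$$

Its output for class $j$ is $g_j(p)=P_p[\mu_j=1]$. This is continuous on $[0,1]^V$, because $F\ge1$. COLEP averages several circuits with coefficients $\beta_r\ge0$ that sum to one:

$$G_j=\sum_r\beta_r\,g_j^{(r)},\qquad \hat\pi_j^{\mathrm{COLEP}}(x)=G_j(\hat\pi(x)).$$

### 3.2 Two Conformal Prediction Sets

Write $\pi=\hat\pi_j^{\mathrm{COLEP}}(x)$. The score of Romano et al. (2020) for the binary answer "the label is $j$" is

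$$S_j(x,u)=(1-\pi)\,\mathbb I[\pi<\tfrac12]+u\pi\ \le\ 1-(1-u)\pi, \tag{3}$$

with equality when $\pi<\frac12$.

Let $\mathbb L_j,\mathbb U_j$ be any $[0,1]$-valued functions satisfying

$$\mathbb L_j(x)\le\hat\pi_j^{\mathrm{COLEP}}(x+\epsilon)\le\mathbb U_j(x)\qquad\text{whenever }\|\epsilon\|_2\le\delta. \tag{4}$$

KGLL state their Theorem 2 with the exact extrema over the ball, which are one such choice. Their worst-case score of sample $i$ for class $j$ is

$$W_{ij}=\begin{cases}1-(1-u_i)\,\mathbb L_j(X_i),&Y_i=j,\\ u_i+(1-u_i)\,\mathbb U_j(X_i),&Y_i\ne j.\end{cases} \tag{5}$$

For levels $\alpha_j\in(0,1)$, define

$$\hat C^{\mathrm{pub}}(x)=\big\{j:\ S_j(x,u_{n+1})\le Q_{1-\alpha_j}(W_{ij}:i\in[n])\big\}, \tag{6}$$

$$\hat C^{\mathrm{lab}}(x)=\big\{j:\ S_j(x,u_{n+1})\le Q_{1-\alpha_j}(W_{ij}:i\in[n],\ Y_i=j)\big\}. \tag{7}$$

With all $\alpha_j=\alpha$, the set (6) is the published one. KGLL's Theorem 2 claims that

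$$\mathbb P[Y_{n+1}\in\hat C^{\mathrm{pub}}(\tilde X_{n+1})]\ge1-\alpha.$$

The corrected set (7) differs only by the condition $Y_i=j$.

**Illustrative example.** Take i.i.d. samples with 50 equally likely labels, independent of the features, and independent uniform $u_i$. Let $\alpha=0.1$, and suppose the pipeline always outputs the true probability $0.02$. Every test score is then at least $0.98$. However, $\mathbb P[W_{ij}\le t]=t-0.02$ for $t\in[0.02,0.98]$, so every threshold in (6) converges to $0.92$ as $n\to\infty$. The published set is therefore empty with probability tending to one.

## 4 Certified Coverage via Monotone Reasoning

We certify the reasoning component in Section 4.1 and the prediction sets in Section 4.2. Complete proofs are in Appendix B.

### 4.1 Exact Certification of the Reasoning Component

**Theorem 1 (Bounds for the Corrected Class Probabilities).**

**(a)** *For any implication rules, $G_j$ is nondecreasing in every coordinate. Hence (4) holds with*

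$$\mathbb L_j(x)=G_j(\underline\pi(x)),\qquad \mathbb U_j(x)=G_j(\overline\pi(x)), \tag{8}$$

*and these are the minimum and maximum of $G_j$ on the box $[\underline\pi(x),\overline\pi(x)]$.*

**(b)** *Consider one circuit in which no variable is both a premise and a conclusion, as in KGLL's Appendix C.1. Let $Z_b(p)$ be the mean of $F(\mu)$ when $\mu_j=b$ and the other $\mu_v$ are independent Bernoulli$(p_v)$ variables. Let $p^+$ be the corner of the box that is lowest on premises and highest elsewhere, and let $p^-$ be the opposite corner. Then every $p$ in the box satisfies*

$$\frac{\underline\pi_jZ_1(p^-)}{\underline\pi_jZ_1(p^-)+(1-\underline\pi_j)Z_0(p^+)}\le g_j(p)\le\frac{\overline\pi_jZ_1(p^+)}{\overline\pi_jZ_1(p^+)+(1-\overline\pi_j)Z_0(p^-)}. \tag{9}$$

*Remarks.* Part (b) is KGLL's Theorem 1 in shorter notation. Averaging it with the coefficients $\beta_r$ gives their version for several circuits. It is included for completeness, since the end-to-end certificate needs only part (a).

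The interval (8) always lies inside the published interval, and the difference can be large. Suppose we add a rule between two new variables whose intervals have positive length. This leaves $g_j$ unchanged. It multiplies the odds of the upper bound in (9) by a factor greater than one, and divides the odds of the lower bound by the same factor. When $0<\underline\pi_j\le\overline\pi_j<1$, adding many copies drives (9) to the trivial interval $[0,1]$, while (8) stays fixed.

### 4.2 Coverage under Attack

**Theorem 2 (Certifiably Robust Conformal Prediction, Corrected).** *Take any bounds satisfying (4), such as (8), and any attack of radius $\delta$.*

**(a)** *For each class $j$,*

$$\mathbb P[Y_{n+1}=j,\ j\notin\hat C^{\mathrm{lab}}(\tilde X_{n+1})]\le\alpha_j\,\mathbb P[Y_{n+1}=j].$$

*Consequently, $\mathbb P[Y_{n+1}\in\hat C^{\mathrm{lab}}(\tilde X_{n+1})]\ge1-\max_j\alpha_j$.*

**(b)** *For each class $j$,*

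$$\mathbb P[Y_{n+1}=j,\ j\notin\hat C^{\mathrm{pub}}(\tilde X_{n+1})]\le\alpha_j.$$

*Consequently, $\mathbb P[Y_{n+1}\in\hat C^{\mathrm{pub}}(\tilde X_{n+1})]\ge1-\sum_j\alpha_j$.*

*Remarks.* Part (a) has the conclusion that KGLL claim, including the class-specific levels of their Appendix D.1. It uses neither $\mathbb U_j$ nor $\overline\pi$. Part (b) shows that the published construction also reaches $1-\alpha$ if it is run with $\alpha_j=\alpha/N_c$.

We next consider calibration on clean scores. Define

$$q_j=Q_{1-\alpha}\big(S_j(X_i,u_i):i\in[n],\ Y_i=j\big),\qquad \hat C^{\mathrm{std}}(x)=\{j:S_j(x,u_{n+1})\le q_j\}.$$

**Theorem 3 (Worst-Case Coverage after Clean Calibration).** *Let*

$$\tau=\frac{\#\{i\in[n]:W_{iY_i}<q_{Y_i}\}}{n+1}.$$

*For any attack of radius $\delta$, we have $\mathbb P[Y_{n+1}\in\hat C^{\mathrm{std}}(\tilde X_{n+1})]\ge\mathbb E[\tau]$.*

*Remarks.* This replaces KGLL's Theorem 3, which also fails (Appendix C.2). It needs no holdout set. It bounds marginal coverage by the mean of $\tau$, and makes no claim conditional on a realized calibration set. Massena et al. (2025) give guarantees of that kind.

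## 5 Theoretical Analysis of the Published Prediction Set

### 5.1 Where the Published Proof Fails

Let $E_j$ be the event that the binary conformal set for class $j$ omits the correct answer $\mathbb I[Y_{n+1}=j]$. Calibration gives $\mathbb P[E_j]\le\alpha$. The first inequality in KGLL's proof (their Appendix F.2) bounds the miscoverage by $\max_j\mathbb P[E_j]$. In fact, the miscoverage equals

$$\sum_j\mathbb P[Y_{n+1}=j]\;\mathbb P[E_j\mid Y_{n+1}=j].$$

The maximum that bounds this sum is over *conditional* error probabilities. The calibration in (6) does not hold these to $\alpha$, since the test for class $j$ can make all of its errors on samples of class $j$.

### 5.2 Sharpness of the Factor $N_c$

Let the samples be i.i.d., with $Y_i$ uniform on $[N_c]$, $u_i$ uniform on $[0,1]$, and $X_i,Y_i,u_i$ independent. Let the main model output $\hat\pi_j\equiv1/N_c$. Use one concept, whose model outputs a constant $c\in\{0,1\}$. Use one circuit, in which every class implies this concept with weight $w>0$. Let $\mathbb L_j,\mathbb U_j$ be the exact extrema, and let all $\alpha_j=\alpha$. Put $\theta=1$ if $c=1$, and $\theta=e^{-w}$ if $c=0$.

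**Theorem 4 (Exact Miscoverage of the Published Set).** *In this setting, suppose that $\theta<N_c-1$ and $\kappa:=\lfloor\alpha(n+1)\rfloor\ge1$. For every $\delta\ge0$ and every attack,*

$$\mathbb P[Y_{n+1}\notin\hat C^{\mathrm{pub}}(\tilde X_{n+1})]=\mathbb E\min\Big\{1,\frac{N_cB}{1+\theta}\Big\},\qquad B\sim\mathrm{Beta}(\kappa,n+1-\kappa). \tag{10}$$

*Consequently, for each $N_c\ge2$ and $\alpha\in(0,1)$, the infimum of the published set's coverage over distributions, pipelines and calibration sizes is exactly $\max\{0,1-N_c\alpha\}$.*

*Remarks.* When $c=1$, the pipeline outputs the true class probabilities. With $N_c=10$, $\alpha=0.1$ and $n=9$, formula (10) gives miscoverage

$$5\int_0^{1/5}(1-t)^9\,dt=\frac{1-0.8^{10}}2\approx0.446,$$

against the claimed bound of $0.1$. As $n\to\infty$, the miscoverage tends to $1/2$.

The failure does not depend on how KGLL's conventions are read:

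- Using the right side of (3) as the test score changes nothing, because all corrected probabilities here are below $1/2$.
- KGLL write "largest" in their definition of the quantile, which we read as "smallest". For $\alpha\le1/2$, the literal reading can only lower the thresholds.
- If all samples share one uniform $u$, class $j$ is included exactly when at least $\kappa$ calibration labels equal $j$. This has vanishing probability when $1/N_c<\alpha$.

**Conclusion.** The published COLEP set guarantees $\max\{0,1-N_c\alpha\}$ and, in general, no more. Calibrating within each class restores $1-\alpha$. Since implication circuits are monotone, the corrected pipeline is certified by evaluating it at the lower input bounds and counting ranks.

# Appendix

## A Discussion and Limitations

**Rare classes.** A class with fewer than $1/\alpha_j-1$ calibration samples has an infinite threshold in (7), so it is always included. If only marginal coverage is wanted, one can use the single threshold $Q_{1-\alpha}(W_{iY_i}:i\in[n])$, as Jeary et al. (2024) and Zargarbashi et al. (2024) do. The argument of Appendix B.2, applied to all $n+1$ scores $W_{iY_i}$, gives coverage $1-\alpha$ for that set.

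**Scope.** The bounds (8) are exact over the box (1), whose corners need not be reachable by an attack. Theorem 1 concerns KGLL's rules, which are implications between unnegated variables. The coefficients $\beta_r$ must be chosen without using the calibration data. We make no claim about KGLL's experiments or their comparisons with a single model (their Theorems 4 and 5).

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 1

**(a)** It suffices to treat one circuit and, by continuity, inputs $p\in(0,1)^V$. We induct on $|V|$, over all circuits at once. Fix a variable $v$ and put $a_b=P_p[\mu_j=1\mid\mu_v=b]$. Then

$$g_j(p)=a_0+(a_1-a_0)\,P_p[\mu_v=1].$$

By (2), neither $a_b$ depends on $p_v$, and the odds of $\mu_v=1$ are proportional to $p_v/(1-p_v)$. So it is enough to show that $a_1\ge a_0$. For $v=j$ this reads $1\ge0$, which also settles $|V|=1$.

For $v\ne j$, fix $\mu_v$ in (2) and consider the rules that involve $v$.

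- If $\mu_v=1$, each rule $l\Rightarrow v$ holds automatically. Each rule $v\Rightarrow l$ of weight $w$ contributes $e^{w\mu_l}$, which amounts to multiplying the odds $p_l/(1-p_l)$ by $e^w$.
- If $\mu_v=0$, each rule $v\Rightarrow l$ holds automatically. Each rule $l\Rightarrow v$ of weight $w$ contributes $e^{w(1-\mu_l)}$, which amounts to dividing those odds by $e^w$.

Thus $a_1$ and $a_0$ are outputs of the same smaller circuit, obtained by deleting $v$ and its rules. Its inputs have been raised for $a_1$ and lowered for $a_0$. By induction, $a_1\ge a_0$. ∎

**(b)** For $v\ne j$, write $\mu_v=\mathbb I[\xi_v\le p_v]$ with independent uniform $\xi_v$. The function $F$ is nonincreasing in premises and nondecreasing in all other variables. Using the same $\xi$ for $p^-$, $p$ and $p^+$ therefore gives

$$Z_b(p^-)\le Z_b(p)\le Z_b(p^+).$$

Now $g_j(p)=A_1/(A_1+A_0)$, where $A_1=p_jZ_1(p)$ and $A_0=(1-p_j)Z_0(p)$. This ratio is nondecreasing in $A_1$ and nonincreasing in $A_0$, which gives (9). ∎

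### B.2 Proof of Theorem 2

Fix $j$. Let $I=\{i\in[n+1]:Y_i=j\}$ for part (a), and let $I=[n+1]$ for part (b). Call an index $i$ *bad* if $i\in I$ and at least $(1-\alpha_j)|I|$ indices $l\in I$ satisfy $W_{lj}<W_{ij}$.

At most $\alpha_j|I|$ indices are bad. Indeed, a bad index of smallest score has at least $(1-\alpha_j)|I|$ indices below it, and none of those is bad.

Suppose that $Y_{n+1}=j$ and the prediction set omits $j$. Then $n+1\in I$, and (3)–(5) give

$$W_{n+1,j}\ \ge\ S_j(\tilde X_{n+1},u_{n+1})\ >\ Q_{1-\alpha_j}\big(W_{ij}:i\in I\setminus\{n+1\}\big).$$

This quantile is finite and has rank $\lceil(1-\alpha_j)|I|\rceil$, so $n+1$ is bad.

Badness is defined symmetrically from the unperturbed triples. By exchangeability,

$$\mathbb P[n+1\text{ is bad}]=\frac{\mathbb E[\#\text{ bad indices}]}{n+1}\le\alpha_j\,\frac{\mathbb E|I|}{n+1}.$$

The last fraction equals $\mathbb P[Y_{n+1}=j]$ in part (a) and $1$ in part (b). Summing over $j$ gives the two coverage bounds. ∎

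### B.3 Proof of Theorem 3

For $i\in[n+1]$, put $s_i=S_{Y_i}(X_i,u_i)$ and $t_i=W_{iY_i}$, so that $s_i\le t_i$. Let

$$q^{(i)}=Q_{1-\alpha}\big(s_l:l\in[n+1]\setminus\{i\},\ Y_l=Y_i\big),$$

and call $i$ *safe* if $t_i\le q^{(i)}$. If $n+1$ is safe, then (3)–(5) show that its label is covered under every attack. By exchangeability, the coverage is at least $\mathbb E[\#\text{ safe indices}]/(n+1)$. It remains to show that every index $i$ counted by $\tau$ is safe.

Let $j=Y_i$, let $m$ be the number of calibration samples with label $j$, and let $k=\lceil(1-\alpha)(m+1)\rceil$. At most $k-1$ of their clean scores lie strictly below $q_j$. This also holds when $q_j=\infty$, since then $m\le k-1$. As $s_i\le t_i<q_j$, at most $k-2$ such scores remain after deleting $i$.

- If $Y_{n+1}=j$, the list defining $q^{(i)}$ has at most $k-1$ entries below $q_j$, and the quantile has rank $k$.
- Otherwise, it has at most $k-2$ entries below $q_j$, and the quantile has rank $\lceil(1-\alpha)m\rceil\ge k-1$.

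In both cases $q^{(i)}\ge q_j>t_i$, so $i$ is safe. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 4

Write $N=N_c$. Under (2), the concept variable equals $c$. If $c=1$, all rules hold. If $c=0$, each rule divides the odds of its class by $e^w$. In both cases every corrected class probability equals the constant $p$ determined by

$$\frac p{1-p}=\frac\theta{N-1}<1.$$

Hence $p<1/2$ and $\mathbb L_j=\mathbb U_j=p$.

Condition on $Y_{n+1}=j$. By (5), the variable $D_i=1-W_{ij}$ equals $(1-u_i)p$ if $Y_i=j$, and $(1-u_i)(1-p)$ otherwise. The variables $D_1,\dots,D_n$ are i.i.d. with a continuous distribution function $\Psi$. For $0\le t\le p$,

$$\Psi(t)=\frac{t}{Np}+\frac{(N-1)t}{N(1-p)}=\frac{1+\theta}{N}\cdot\frac tp.$$

The threshold for class $j$ in (6) is $1-T$, where $T$ is the $\kappa$-th smallest $D_i$. By the equality case of (3), class $j$ is omitted exactly when $(1-u_{n+1})p<T$. Given $T$, this has probability

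$$\min\Big\{1,\frac Tp\Big\}=\min\Big\{1,\frac{N\Psi(T)}{1+\theta}\Big\}.$$

For $T\le p$, this identity is the formula for $\Psi$. For $T>p$, both sides equal one. Finally, $\Psi(T)$ is the $\kappa$-th smallest of $n$ independent uniform variables, so it has law $\mathrm{Beta}(\kappa,n+1-\kappa)$. This proves (10).

As $n\to\infty$, we have $B\to\alpha$ in probability, so (10) tends to $\min\{1,N\alpha/(1+\theta)\}$. Take $c=0$, which satisfies $\theta<N-1$ for every $N\ge2$, and let $w\to\infty$. The coverage then approaches $\max\{0,1-N\alpha\}$. Theorem 2(b) gives the matching lower bound. ∎

### C.2 A Counterexample to KGLL's Theorem 3

That theorem calibrates class $j$ on the clean binary scores of all $n$ samples. It claims coverage at least $\min_j\tau_j$, where $\tau_j$ is the largest level at which the quantile of $(W_{ij})_{i\in[n]}$ does not exceed the clean threshold.

Use the setting of Theorem 4 with $c=1$, $N_c=50$ and $\alpha=0.1$. The clean binary score is $0.98u_i$ when $Y_i\ne j$, and $0.98+0.02u_i$ when $Y_i=j$. It is therefore uniform on $[0,1]$, and every clean threshold tends to $0.9$. Every test score is at least $0.98$, so the coverage tends to $0$.

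On the other hand, $\mathbb P[W_{ij}\le t]=t-0.02$ near $t=0.9$. Hence the claimed lower bound $\min_j\tau_j$ tends to $0.88$ in probability. ∎
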